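# THE CRITICAL NORM OF OVERCOMPLETE RELU AUTO-ENCODERS: A SHARP THRESHOLD FOR DICTIONARY RECOVERY AT THE GLOBAL MINIMUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An overcomplete auto-encoder can copy its input, so small reconstruction error need not reveal anything about the data. One remedy uses no sparsity penalty and only holds every row of the weight matrix at a fixed norm $c$. It has been open whether the global minimizers of this problem recover the dictionary behind sparse data.

We show that the answer changes abruptly with $c$. For a weight-tied ReLU network on an incoherent sparse model with Gaussian noise, an item of frequency $f$ has the critical norm
$$c_*^2(f)=2\ln(1/f)-5\ln\ln(1/f)+3-\ln(36\pi).$$
Above it, every near-minimizer gives the item exactly one neuron, aligned with it. Below it, no neuron has a non-vanishing positive correlation with the item, which is encoded by two almost opposite neurons. Both statements hold for all but a vanishing share of the items. The dictionary may be overcomplete, and an input may contain many items. Within the range we treat, the threshold does not depend on the width, the dimension or the noise level. For 1-sparse data we also show that a large enough norm prevents over-partitioning at every width.

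## 1 INTRODUCTION

A weight-tied ReLU auto-encoder of width $n$ has parameters $W\in\mathbb R^{n\times d}$ and $b\in\mathbb R^n$. Its output and its population loss are
$$\hat x(x)=W^T(Wx+b)_+,\qquad L(W,b)=\tfrac12E\|x-\hat x(x)\|^2 .$$

**Overcompleteness** Once $n\ge2d$, the signed coordinate vectors with zero biases give $\hat x(x)=x$. Without a constraint, a global minimizer may therefore be unrelated to the data.

**Norm control** Tang & Monteleoni (2018) study this network on noisy copies of $k$ dictionary items. They keep every row of $W$ at a norm $c$, which may lie anywhere in $[3/2,\sqrt{6k}]$, and analyze SGD on neurons that start near the dictionary. Their work leaves two questions about the objective.

- Do its global minimizers represent the dictionary? They raise this question at the outset, but a local analysis cannot settle it.
- They argue that surplus neurons are harmless, whereas surplus centers make $k$-means cut clusters into pieces. Does this remain true at the optimum, where neurons interact?

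**Two ways to encode an item** A neuron aligned with an item needs a high threshold, so it is idle when the item is absent. Two almost opposite neurons can produce the same item as their sum while keeping their thresholds near the noise level. When the item is present, the pair adds four times as much squared noise to the output as the single neuron. When it is absent, the pair reconstructs a little of the noise and lowers the loss. We prove that no other code does better than both of these, and we locate the point where their costs cross. That point lies inside the range of norms above.

## 2 PRELIMINARIES

**Notation** Put $\gamma=c^2$, $W_{i\star}=cu_i$ with $\|u_i\|=1$, and $b_i=-c\theta_i$. Then
$$\hat x(x)=\gamma\sum_{i=1}^n u_i\,(\langle u_i,x\rangle-\theta_i)_+ .$$
For a standard normal $G$ with density $\varphi$, let
$$p(y)=\Pr(G>y),\qquad m(y)=E(G-y)_+,\qquad v(y)=\operatorname{Var}(G-y)_+,$$
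$$\psi(y)=\gamma^2v(y)-2\gamma p(y),\qquad h=-\inf_y\psi(y).$$
The letter $C$ denotes absolute constants. Limits are taken as $k\to\infty$, and error terms are uniform over neurons and items.

Table 1: Main symbols.

| Model | Network | Analysis |
|---|---|---|
| $a_1,\dots,a_k$ (items) | $n$ (width) | $t_{ij}=\langle u_i,a_j\rangle$ |
| $f_j$ (frequencies), $s$ (mean sparsity) | $c$ (row norm) | $h$ (gain from fitting noise) |
| $\sigma$ (noise), $\lambda$ (incoherence) | $u_i,\theta_i$ (direction, threshold) | $Q$ (scale parameter) |

### 2.1 A SPARSE DICTIONARY MODEL

The items $a_j\in\mathbb R^d$ are unit vectors. An input is
$$x=\mu_S+\sigma g,\qquad \mu_S=\sum_{j\in S}a_j,\qquad g\sim N(0,I_d),$$
where $\sigma>0$ and the random set $S\subseteq[k]$ is independent of $g$. Let $f_j=\Pr(j\in S)>0$ and $s=\sum_jf_j$. We treat two laws for $S$. In the **1-sparse model**, $S$ is a singleton. In the **independent model**, the events $\{j\in S\}$ are independent.

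**Assumption A.** For some $Q$ with $3\ln k\le Q\le k^{1/60}$:

- $f_j\le Q/k$ for all $j$, and $s\ge1$;
- $2k\le n\le Qk$ and $2\ln(k/Q)\le c^2\le Q$;
- $\sigma\le Q^{-10}$, and $|\langle a_j,a_l\rangle|\le\lambda:=\sigma Q^{-15}$ for $j\ne l$;
- $d\ge\min\{2k,\ 9\lambda^{-2}\ln n\}$.

The exponents are not optimized. The assumption covers orthonormal dictionaries with $d\ge2k$ and arbitrarily small noise. It also covers very overcomplete dictionaries. For instance, $Q=(\ln k)^3$ and $\sigma=Q^{-10}$ allow a random dictionary in dimension polylogarithmic in $k$, with noise of much larger norm than the signal. Taking $Q$ to be a power of $k$ lets $s$ and $n/k$ grow polynomially.

### 2.2 NEAR-MINIMIZERS AND CODES

Let $L^*$ be the infimum of $L$ over all networks of width $n$ with row norms equal to $c$ and arbitrary biases. A **near-minimizer** is a sequence of such networks with $L\le L^*+o(\sigma^2c^4s)$.

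**Definition 1.** Put $\varepsilon=Q^{-8}$. Neuron $i$ is *selective* if $\theta_i\ge\varepsilon$, *marginal* if $|\theta_i|<\varepsilon$, and *tonic* if $\theta_i\le-\varepsilon$. Let $G_j$ be the set of non-tonic neurons with $t_{ij}-\theta_i\ge2\varepsilon$. The **code** $H_j$ of item $j$ is $G_j$ in the independent model. In the 1-sparse model it is $G_j$ together with all tonic neurons.

Thus $H_j$ collects the neurons that fire on $a_j$ with a small margin. In the independent model we leave out those that already fire with a margin on the empty input.

## 3 MAIN RESULTS

We measure recovery by
$$\Theta=\sum_j\frac{f_j}{s}\Big(1-\max_i\,(t_{ij})_+^2\Big)\in[0,1].$$
This is the angular distance of Tang & Monteleoni (2018), weighted by frequency. We take a positive part because a ReLU pointing along $-a_j$ is not excited by $a_j$. Recall that
$$c_*^2(f)=2\ln(1/f)-5\ln\ln(1/f)+3-\ln(36\pi).$$

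**Theorem 1.** *Under Assumption A, in either model,*
$$\frac{2L^*}{\sigma^2}=d-nh+\sum_{j=1}^k\min\{c^4f_j+h,\ 4c^4f_j\}+o(c^4s),\qquad h\sim4e^{3/2}\frac{\varphi(c)}c .\tag{1}$$
*Fix $\delta>0$. For every near-minimizer, the following holds for all items outside a set of total frequency $o(s)$.*

- *If $c^2\ge c_*^2(f_j)+\delta$, then $H_j$ consists of one neuron $i$, and*
$$\|u_i-a_j\|=O(Q^{-2}),\qquad\theta_i=1-c^{-2}+O(Q^{-2}).$$
- *If $c^2\le c_*^2(f_j)-\delta$, then $H_j$ consists of two neurons $i,l$ with $\langle u_i,u_l\rangle=-1+o(1)$. Moreover, every neuron of the network has inner product at most $o(1)$ with $a_j$.*

*In particular, if all frequencies equal $f$, then $\Theta\to0$ when $c^2\ge c_*^2(f)+\delta$, and $\Theta\to1$ when $c^2\le c_*^2(f)-\delta$.*

**Interpretation** A spare neuron lowers $2L/\sigma^2$ by $h$ if it fires on the tail of the noise. An aligned neuron forgoes this gain and costs $c^4$ whenever its item occurs. An opposite pair keeps the gain and costs $4c^4$. Formula (1) says that each item takes the cheaper option.

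The row norm thus acts as a frequency cutoff. Items more frequent than $h/(3c^4)$ get their own neuron. Rarer items do not, although the network has more than enough neurons for all of them. With equal frequencies, an arbitrarily small fixed change in $c^2$ moves the optimum from recovering almost everything to recovering almost nothing.

Failure is not confined to the range of norms in Assumption A.

**Theorem 2.** *Consider the 1-sparse model with orthonormal items, $f_j=1/k$, $d\ge2k$, $2k\le n=O(k)$ and $\sigma\le k^{-1/2}$. Fix $\delta>0$. If $c\to\infty$, however slowly, and $c^2\le c_*^2(1/k)-\delta$, then every near-minimizer has $\Theta\to1$.*

**Surplus neurons do not over-partition** The last result is non-asymptotic and places no upper limit on the width. Call neuron $i$ *strong* for item $j$ if $t_{ij}-\theta_i\ge c\sigma$. Call the item *resolved* if it has exactly one strong neuron and that neuron satisfies $\|u_i-a_j\|\le14\sigma c^3d\sqrt k$.

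**Theorem 3.** *Consider the 1-sparse model with $f_j=1/k$ and $\langle a_j,a_l\rangle\le1/2$ for $j\neq l$. Let $c\ge C$ and $\sigma\le(200c^3d\sqrt k)^{-1}$. Take any $n\ge k$ and any network with $L\le L^*+\sigma^2\Delta/2$, where $0\le\Delta\le c^4$. The fraction of unresolved items is at most*
$$C\min\Big\{\frac{\Delta+nh}{c^4}+e^{-c^2/2},\ \ \frac{\sqrt{d+\Delta+kh}}{c^2}\Big\}.$$

For small enough $\Delta$, the first bound resolves every item once $c^2\ge2\ln(nk)+C$. The second bound does not contain $n$. It resolves almost all items, uniformly in the width, once $c^4\gg d$ and $c^2\ge2\ln k$.

## 4 RELATED WORKS

The closest work is Tang & Monteleoni (2018). The norm constraint, the 1-sparse model, the threshold $1-c^{-2}$ of an aligned neuron and the comparison with $k$-means all come from there. Their noise is bounded, while ours is Gaussian. Their one-step calculation forms the residual as though only one neuron were active, and we use none of their results. Theorem 2 shows that, in its setting, the aligned representation they aim for is not globally optimal below $c_*$.

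Rangamani et al. (2017) and Nguyen et al. (2018) study tied auto-encoders near the true dictionary. Arpit et al. (2016) examine how regularizers and constrained weight lengths affect sparsity. Chen et al. (2025) prove recovery for an algorithm that controls firing rates through the biases. Shevchenko et al. (2023) determine optimal losses of two-layer auto-encoders for Gaussian sources. We know of no earlier sharp recovery threshold for global minimizers of the unpenalized overcomplete loss.

**Optimal sparse dictionaries** Cui et al. (2025) show that the true features are optimal under extreme sparsity. Peng et al. (2026) show that undersized dictionaries with a hard sparsity constraint recover the most prevalent atoms. Their cutoff comes from a shortage of neurons, whereas ours occurs with a surplus. Dorrell (2026) derives optimality conditions for $\ell_1$ dictionary learning, where widening leads to ever finer splitting. Theorem 3 shows that norm control behaves differently.

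**Opposite pairs** Phase changes and antipodal geometry appear in the bottleneck models of Elhage et al. (2022). Sun et al. (2025) observe antipodal latents in trained sparse auto-encoders, and Dorrell (2026) explains them as the two signs of a dense variable. Our pairs work differently: both neurons fire together, and both are almost orthogonal to the item they encode.

**Tools** We use Gaussian integration by parts (Stein, 1981), the covariance formula of Price (1958), and the frame potential of Benedetto & Fickus (2003). The proof of Theorem 2 uses monotonicity of the reconstruction map, which reflects the potential structure of tied networks (Kamyshanska & Memisevic, 2015).

## 5 ANALYSIS

We first write the loss as a sum of nonnegative terms. We then construct a network that attains (1). The main step is to show that every good network splits into one code per item, and that no code is cheaper than the two we use. All proofs are in the Appendix.

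### 5.1 PART I: THE LOSS AS A REPULSIVE ENERGY

For a support $S$, define
$$y_i=\frac{\theta_i-\langle u_i,\mu_S\rangle}\sigma,\qquad\beta=\frac{\mu_S}\sigma-\gamma\sum_im(y_i)u_i,\qquad\rho_{il}=\langle u_i,u_l\rangle .$$
Let $\Pr_r$ be the law of standard normals $G,G'$ with correlation $r$, and put
$$K_{il}=\int_0^{\rho_{il}}{\Pr}_r(G>y_i,\ G'>y_l)\,dr .$$
The frame potential of a set $H$ of neurons is $F(H)=\sum_{i,l\in H}\rho_{il}^2\ge|H|$.

**Lemma 1** (Decomposition). *We have $\sigma^{-2}E[\|x-\hat x\|^2\mid S]=d-nh+X(S)$, where*
$$X(S)=\|\beta\|^2+\sum_i(\psi(y_i)+h)+\gamma^2\sum_{i\ne l}\rho_{il}K_{il}.\tag{2}$$
*Every summand is nonnegative. For $\gamma\ge2$ we have $\psi\le\gamma^2-2\gamma$. If $y\le-Y$, then $\psi(y)\ge\gamma^2(1-2p(Y))-2\gamma$. If $y_i\le-Y$ for all $i\in H$, the terms of the two sums that involve only $H$ add up to at least $(1-2p(Y)-2/\gamma)\gamma^2F(H)$.*

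Write $\mathcal E=EX(S)=2L/\sigma^2-d+nh$, and let $\mathcal E^*$ be its infimum.

**Lemma 2** (Gain of a spare neuron). *As $c\to\infty$, $\psi$ attains its minimum at a point $y_*>0$ with $y_*^2=\gamma-3+o(1)$, and $h\sim4e^{3/2}\varphi(c)/c$. For large $c$:*

1. *$p(y)\le\psi(y)+Ch$ for all $y$, and $\psi(y)\le0$ for $y\ge c$;*
2. *$m(y)\le p(y)\le Ch$ and $|\psi'(y)|\le C\gamma^2h$ whenever $|y-y_*|\le1/c$.*

At $c=c_*(1/k)$, the best threshold $\sigma y_*$ of a spare neuron is asymptotic to $\sigma\sqrt{2\ln k}$, the universal threshold of Donoho & Johnstone (1994).

### 5.2 PART II: ALIGNED NEURONS AND OPPOSITE PAIRS

**Lemma 3** (Upper bound). *Under Assumption A, $\mathcal E^*\le\sum_j\min\{\gamma^2f_j+h,\ 4\gamma^2f_j\}+o(1)$.*

### 5.3 PART III: NO OTHER CODE IS CHEAPER

A selective neuron forgoes the gain $h$. It may serve many items, so we divide this cost among them.

**Definition 2.** Let $P_i=\sum_{l:\,t_{il}\ge\tau}t_{il}^2$, where $\tau=Q^{-11}$. The **share** of item $j$ is
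$$q_j=\sum_{i\text{ selective}:\ t_{ij}\ge\tau}t_{ij}^2/P_i .$$
We also write $F_j=F(H_j)$.

By construction, $\sum_jq_j$ is at most the number of selective neurons.

**Lemma 4** (Splitting into codes). *Suppose Assumption A holds and $\mathcal E\le5\gamma^2s$. There is a set of **regular** items, whose complement has total frequency $o(s)$, such that*
$$\mathcal E\ge(1-o(1))\sum_{j\text{ regular}}(\gamma^2f_jF_j+hq_j).\tag{3}$$
*For regular $j$, the coefficients $\alpha_i=\gamma(t_{ij}-\theta_i)$, $i\in H_j$, are positive, and*
$$\Big\|\sum_{i\in H_j}\alpha_iu_i-a_j\Big\|=O(Q^{-2}).\tag{4}$$
*For regular $j$, every non-selective neuron has $t_{ij}\le o(1)$, and those in $H_j$ have $|t_{ij}|=o(1)$. Finally, $P_i\le1+o(1)$ for all $i$.*

**Lemma 5** (Cost of a code). *In the setting of Lemma 4, every regular item satisfies*
$$F_j\ge1,\qquad F_j+3q_j\ge4-o(1).$$
*If $|H_j|\ge3$, then $F_j+3q_j\ge9/2-o(1)$.*

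The region $\{F\ge1,\ q\ge0,\ F+3q\ge4\}$ has two corners. The aligned neuron gives $(F,q)=(1,1)$, and the opposite pair gives $(4,0)$. A linear cost on this region is minimized at a corner, which is why the transition is abrupt.

## 6 OPEN PROBLEMS

Our results describe minimizers of the population loss. They do not say which code SGD finds, and it may remain near aligned neurons even when pairs are better. Second, our guarantee for unlimited width needs $c^4\gg d$. We do not know whether $c^2\ge C\ln k$ suffices. Third, Theorem 1 uses binary coefficients, Gaussian noise and incoherence far below the noise level. Changing any of these may change the competing codes. Finally, the behavior at bounded $c$ remains to be determined.

## REFERENCES

- D. Arpit, Y. Zhou, H. Ngo, V. Govindaraju. Why regularized auto-encoders learn sparse representation? ICML, 2016.
- J. Benedetto, M. Fickus. Finite normalized tight frames. *Adv. Comput. Math.*, 2003.
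- S. Chen, H. Sheen, X. Xiong, T. Wang, Z. Yang. Taming polysemanticity in LLMs: provable feature recovery via sparse autoencoders. arXiv:2506.14002, 2025.
- J. Cui et al. On the limits of sparse autoencoders: a theoretical framework and reweighted remedy. arXiv:2506.15963, 2025.
- D. Donoho, I. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 1994.
- W. Dorrell. How optimality structures sparse dictionaries. arXiv:2606.02385, 2026.
- N. Elhage et al. Toy models of superposition. *Transformer Circuits Thread*, 2022.
- H. Kamyshanska, R. Memisevic. The potential energy of an autoencoder. *IEEE TPAMI*, 2015.
- T. Nguyen, R. Wong, C. Hegde. Autoencoders learn generative linear models. arXiv:1806.00572, 2018.
- K. Peng, J. Kleinberg, N. Garg. A testable theory of atomic features. arXiv:2610.05794, 2026.
- R. Price. A useful theorem for nonlinear devices having Gaussian inputs. *IRE Trans. Inf. Theory*, 1958.
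- A. Rangamani et al. Sparse coding and autoencoders. arXiv:1708.03735, 2017.
- A. Shevchenko, K. Kögler, H. Hassani, M. Mondelli. Fundamental limits of two-layer autoencoders, and achieving them with gradient methods. ICML, 2023.
- C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 1981.
- X. Sun et al. Dense SAE latents are features, not bugs. 2025.
- C. Tang, C. Monteleoni. Demystifying overcomplete nonlinear auto-encoders: fast SGD convergence towards sparse representation from random initialization. Manuscript, 2018.

## 7 APPENDIX

***Proof of Theorem 1.*** Put $\omega_j=h/(\gamma^2f_j)$. By Lemma 3, a near-minimizer satisfies
$$\mathcal E\le\gamma^2\sum_jf_j\min\{1+\omega_j,4\}+o(\gamma^2s)\le5\gamma^2s,\tag{5}$$
so Lemmas 4 and 5 apply. For regular $j$, let $D_j=F_j+\omega_jq_j-\min\{1+\omega_j,4\}$. Then
$$D_j=\begin{cases}(1-\frac{\omega_j}3)(F_j-1)+\frac{\omega_j}3(F_j+3q_j-4),&\omega_j\le3,\\[2pt](\omega_j-3)q_j+(F_j+3q_j-4),&\omega_j\ge3.\end{cases}\tag{6}$$
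Lemma 5 gives $D_j\ge-o(1)$. Together with (3) and (5), this proves (1). These two bounds also give $\sum_{j\text{ regular}}f_jD_j\le o(s)$. By Markov's inequality, $D_j=o(1)$ outside a set of total frequency $o(s)$. Consider such an item.

The definition of $c_*=c_*(f_j)$ gives $4e^{3/2}\varphi(c_*)/c_*^5\sim3f_j$. By Lemma 2,
$$\omega_j=(3+o(1))\,e^{-(c^2-c_*^2)/2}(c_*/c)^5 .$$

If $c^2\ge c_*^2+\delta$, then $\omega_j$ stays below $3$ by a fixed margin. By (6), $F_j=1+o(1)$, so $H_j=\{i\}$ for some $i$. Now (4) gives $\alpha_i=1+O(Q^{-2})$ and $\|u_i-a_j\|=O(Q^{-2})$. The claim about the threshold follows from $\theta_i=t_{ij}-\alpha_i/\gamma$.

If $c^2\le c_*^2-\delta$, then $\omega_j$ stays above $3$ by a fixed margin. By (6), $q_j=o(1)$ and $F_j=4+o(1)$. A selective neuron has either $t_{ij}<\tau$ or $t_{ij}^2\le P_iq_j=o(1)$. With Lemma 4, this gives $\max_it_{ij}\le o(1)$.

Lemma 5 excludes $|H_j|\ge3$, and $F_j\ne1$ excludes $|H_j|=1$. So $H_j=\{i,l\}$ and $2+2\rho_{il}^2=4+o(1)$. If $\rho_{il}$ were near $1$, then (4) and the positivity of the coefficients would force $t_{ij}$ to be near $1$. Hence $\rho_{il}=-1+o(1)$. $\square$

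### 7.1 PART I: THE LOSS AS A REPULSIVE ENERGY

***Proof of Lemma 1.*** Let $\zeta_i=(\langle u_i,g\rangle-y_i)_+-m(y_i)$. Then
$$(x-\hat x)/\sigma=\beta+\Big(g-\gamma\sum_i\zeta_iu_i\Big),$$
and the bracket has mean zero. Integration by parts gives $E[\zeta_ig]=p(y_i)u_i$.

Price's formula states that, for Lipschitz functions $A$ and $B$,
$$\operatorname{Cov}_\rho(A(G),B(G'))=\int_0^\rho E_r[A'(G)B'(G')]\,dr.$$
Hence $E\zeta_i\zeta_l=K_{il}$, and expanding the square proves (2). Since $K_{il}$ has the sign of $\rho_{il}$, all summands are nonnegative.

The integrand in $K_{il}$ is at most $\min\{p(y_i),p(y_l)\}$. It is at least $1-2p(Y)$ if $y_i,y_l\le-Y$. The remaining claims follow from these two bounds, the identity $v(y_i)=K_{ii}$, and $|H|\le F(H)$. $\square$

***Proof of Lemma 2.*** Expanding $e^{-z^2/2}$ in $\varphi(y)\int_0^\infty z^re^{-yz-z^2/2}dz$ for $r=0,1,2$ gives, as $y\to\infty$,
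$$p(y)=\frac{\varphi(y)}y\big(1-y^{-2}+O(y^{-4})\big),\qquad v(y)=\frac{2\varphi(y)}{y^3}\big(1-6y^{-2}+O(y^{-4})\big).$$
So $v/p=2/(y^2+5+\eta(y))$ with $\eta(y)=O(y^{-2})$, and
$$\psi(y)=2\gamma p(y)\,\frac{\gamma-y^2-5-\eta(y)}{y^2+5+\eta(y)} .\tag{7}$$

Fix $Y_0>0$ with $|\eta|\le1$ on $[Y_0,\infty)$. On $(-\infty,Y_0]$ the ratio $v/p$ is bounded below by a positive constant, since it is continuous, positive, and tends to $1$ at $-\infty$. Hence $\psi\ge p$ there for large $\gamma$. On $[Y_0,\sqrt{\gamma-7}]$, (7) gives $\psi\ge2p$.

For larger $y$, write $y^2=\gamma-5+w$ with $w\ge-2$. By (7),
$$-\psi(y)\,c/\varphi(c)\longrightarrow2w\,e^{(5-w)/2}$$
locally uniformly in $w$, and the left side is at most $C(1+|w|)e^{-w/2}$. The limit has its unique maximum $4e^{3/2}$ at $w=2$. This gives the claims about $y_*$ and $h$.

On this last range we have $p\le Ch$ and $\psi\ge-h$, and (7) is negative for $y\ge c$. This proves item 1. Item 2 follows from $m\le p$ on $[0,\infty)$ and $\psi'=2\gamma\varphi-2\gamma^2m(1-p)$. $\square$

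Under Assumption A, Lemma 2 gives the following bounds for large $k$, which we use freely:
$$e^{-Q}\le h\le Q/k,\qquad nh\le Q^2,\qquad\gamma,s\le Q,\qquad\lambda\le Q^{-25}.$$
We also use $m(y)=(-y)_++m(|y|)$ and $m(|y|)\le p(|y|)$.

### 7.2 PART II: ALIGNED NEURONS AND OPPOSITE PAIRS

***Proof of Lemma 3.*** **Construction.** Choose unit vectors $e_1,\dots,e_n$ with $|\langle e_r,a_j\rangle|=O(\lambda)$ for all $r,j$, and $|\langle e_r,e_{r'}\rangle|=O(Q^{-25})$ for $r\ne r'$.

Independent uniform vectors have these properties with high probability. This follows from a union bound and the inequality $\Pr(|\langle e,z\rangle|>t)\le2e^{-Nt^2/2}$ for unit $z$ in dimension $N$. If $d\ge2k$, we draw them in the orthogonal complement of the dictionary. Otherwise we draw them in $\mathbb R^d$. After projecting and renormalizing, we may also assume $e_j\perp a_j$ for $j\le k$.

Now assign the neurons.

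- If $h\le3\gamma^2f_j$, give item $j$ one *aligned* neuron, with $u=a_j$ and $\theta=1-1/\gamma$.
- Otherwise give it two *partners* $u_\pm=ta_j\pm\sqrt{1-t^2}\,e_j$, both with $\theta=\sigma y_*$. Here $t>0$ solves $2\gamma t(t-\sigma y_*)=1$, so $t\sim(2\gamma)^{-1/2}$.
- Give each remaining *spare* neuron its own direction $e_r$, $r>k$, and the threshold $\sigma y_*$.

Given $S$, call a neuron *on* if it belongs to an item of $S$. Call the other aligned neurons *off*, and all remaining neurons *tail* neurons. Let $y_i^\circ$ be the value of $y_i$ with the $O(\lambda)$ inner products set to zero. Then $y_i^\circ\le-Q^9$ for on neurons, $y_i^\circ\ge Q^9$ for off neurons, and $y_i^\circ=y_*$ for tail neurons. Moreover,
$$|y_i-y_i^\circ|\le C|S|Q^{-15},\qquad\gamma\sum_{i\text{ on}}(-y_i^\circ)u_i=\mu_S/\sigma .\tag{8}$$
Distinct neurons that are not partners of each other have $|\rho_{il}|=O(Q^{-25})$.

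Since $m$ is 1-Lipschitz, (8) gives $X(S)\le k^{10}$ for every $S$. Also $\Pr(|S|>Q^2)\le(e/Q)^{Q^2}$. Such supports therefore contribute $o(1)$ to $\mathcal E$. From now on let $|S|\le Q^2$, so that $|y_i-y_i^\circ|=O(Q^{-13})$.

**The term $\|\beta\|^2$.** By (8), the on neurons reproduce $\mu_S/\sigma$ up to $O(\gamma Q^2Q^{-13})$. The off neurons contribute at most $n\gamma m(Q^8)=o(1)$. The contribution of the tail neurons has squared norm at most $C\gamma^2h^2(n+n^2Q^{-25})=o(1)$.

**Single-neuron terms.** An on neuron costs at most $\gamma^2+h$, and an off neuron at most $h$. By Lemma 2, the tail neurons cost $O(n\gamma^2hQ^{-13})=o(1)$ in total. The terms $h$ from partners that are on add up to at most $2Q^2h=o(1)$.

**Terms between partners.** A pair that is on costs at most $2\gamma^2$. A tail pair has $\rho_{il}<0$ and $K_{il}\ge-m(y_i)m(y_l)$, because $K_{il}$ is a covariance of nonnegative variables. All tail pairs together cost $O(n\gamma^2h^2)=o(1)$.

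**Other pairs.** The integrand in $K_{il}$ is at most $1$, and it is at most $Ch$ if one of the two neurons is not on. Suppose neither is on, and put $y=\min\{y_i,y_l\}$. For $|r|\le|\rho_{il}|$, the integrand is at most
$${\Pr}_r(G+G'>2y)\le e^{-y^2/(1+r)}\le Ce^{-\gamma}\le C\gamma h^2 .\tag{9}$$
These pairs therefore cost $O\big(\gamma^2Q^{-50}(Q^4+Q^2nh+\gamma n^2h^2)\big)=o(1)$.

Up to $o(1)$ in total, an aligned item costs at most $h+\gamma^2 1_{\{j\in S\}}$, and a paired item at most $4\gamma^21_{\{j\in S\}}$. Taking expectations proves the lemma. $\square$

### 7.3 PART III: NO OTHER CODE IS CHEAPER

By Gershgorin's theorem, every set $D$ of items and every vector $z$ satisfy
$$\sum_{l\in D}\langle z,a_l\rangle^2\le(1+\lambda|D|)\|z\|^2 .\tag{10}$$
The factor is $1+o(1)$ when $|D|=O(Q^{22})$. It follows that a unit vector has inner product at least $\tau$ in absolute value with at most $2Q^{22}$ items. In particular, the set $B_i=\{j:|t_{ij}|\ge\tau\}$ has size at most $2Q^{22}$, and $P_i\le1+o(1)$.

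***Proof of Lemma 4.*** **Step 1: selective and tonic neurons.** Call $S$ *quiet* for neuron $i$ if $|S|\le Q^2$ and $S\cap B_i=\emptyset$. This event has probability at least $1-1/Q-2Q^{23}/k$, and it implies $|\langle u_i,\mu_S\rangle|\le\varepsilon/Q$.

On a quiet support, a selective neuron has $y_i\ge Q^2/2$, so
$$\psi(y_i)+h\ge h-2\gamma p(Q^2/2)=(1-o(1))h.\tag{11}$$
A tonic neuron has $y_i\le-Q^2/2$ there, and costs at least $(1-o(1))\gamma^2$. Since $\mathcal E\le5\gamma^2s$, there are at most $6s$ tonic neurons.

Fix an orthonormal basis of the span $V$ of the tonic directions. Call item $j$ *exposed* if $|\langle a_j,z\rangle|\ge\tau$ for some basis vector or tonic direction $z$. The exposed items have total frequency at most $24Q^{24}/k=o(1)$.

**Step 2: regular items.** For $j\in S$, call the pair $(j,S)$ *clean* if all of the following hold:

- (a) $|S|\le Q^2$;
- (b) $X(S)\le Q^5$;
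- (c) in the independent model, $X(S\setminus\{j\})\le Q^5$;
- (d) $B_i\cap S=\{j\}$ for every $i$ with $j\in B_i$.

We bound the expected number of $j\in S$ for which $(j,S)$ is not clean. By Markov's inequality, failures of (a) contribute at most $s(1+s)/Q^2$. Failures of (b) while (a) holds contribute at most $Q^2\mathcal E/Q^5\le5s/Q$.

For (c), the law of $S\setminus\{j\}$ given $j\in S$ equals the law of $S$ given $j\notin S$. Its failures thus contribute at most $2s\mathcal E/Q^5\le10s/Q^2$. Failures of (d) contribute at most
$$\sum_i\sum_{j\ne l\in B_i}f_jf_l\le4Q^{47}/k.$$

The total is $O(s/Q)$. Call $j$ *regular* if it is not exposed and $\Pr((j,S)\text{ is clean}\mid j\in S)\ge1-Q^{-1/2}$. The other items have total frequency $O(sQ^{-1/2})$.

**Step 3: proof of (3).** Let $j$ be regular and $(j,S)$ clean. Each $i\in G_j$ has $t_{ij}>\varepsilon$, so $j\in B_i$. By (a) and (d),
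$$\langle u_i,\mu_S\rangle-\theta_i\ge2\varepsilon-\varepsilon/Q.$$
In the 1-sparse model, each tonic neuron has $t_{ij}-\theta_i\ge\varepsilon-\tau$. So in both models, every $i\in H_j$ has $\alpha_i>0$ and $y_i\le-Q^2/2$. By Lemma 1, the terms of $X(S)$ within $H_j$ sum to at least $(1-o(1))\gamma^2F_j$.

By (d), the sets $H_j$ for distinct such $j\in S$ are disjoint. They contain no selective neuron for which $S$ is quiet. We may therefore add all these bounds and the bounds (11) without counting a term twice. Taking expectations gives
$$\mathcal E\ge(1-o(1))\Big(\gamma^2\sum_{j\text{ regular}}f_jF_j+h\cdot\#\{\text{selective neurons}\}\Big),$$
which implies (3).

**Step 4: proof of (4).** Suppose $X(S)\le Q^5$. By Lemma 2, $\sum_ip(y_i)\le X(S)+Cnh\le2Q^5$. Hence at most $4Q^5$ of the noiseless activations $z_i(S)=(\langle u_i,\mu_S\rangle-\theta_i)_+$ are nonzero. Also $|\sigma m(y_i)-z_i(S)|\le\sigma p(y_i)$, so
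$$\Big\|\gamma\sum_iz_i(S)u_i-\mu_S\Big\|\le\sigma\big(\|\beta\|+2\gamma Q^5\big)=O(Q^{-4}).\tag{12}$$

Fix a regular item $j$ and a clean pair $(j,S)$. In the 1-sparse model, neurons outside $H_j$ have $z_i(S)<2\varepsilon$. Dropping them from (12) costs $O(\gamma Q^5\varepsilon)=O(Q^{-2})$, which proves (4).

In the independent model, put $T=S\setminus\{j\}$. If $j\notin B_i$, then $i\notin G_j$ and $|z_i(S)-z_i(T)|\le\tau$. If $j\in B_i$, then $i$ is not tonic, and $|\langle u_i,\mu_T\rangle|\le\varepsilon$ by (a) and (d). In that case $z_i(T)\le2\varepsilon$ and $|z_i(S)-(t_{ij}-\theta_i)_+|\le\varepsilon$. In both cases,
$$z_i(S)-z_i(T)=(t_{ij}-\theta_i)1_{\{i\in G_j\}}+O(\varepsilon).$$
The error vanishes unless $i$ is one of the at most $8Q^5$ neurons active on $S$ or $T$. Applying (12) to both $S$ and $T$ and subtracting proves (4).

**Step 5: non-selective neurons.** We claim that
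$$\sum_{i\in G_j}\alpha_it_{ij}=1+o(1).\tag{13}$$
In the independent model, take the inner product with $a_j$ in (4).

In the 1-sparse model we must also bound $\langle w,a_j\rangle$, where $w=\sum_{i\text{ tonic}}\alpha_iu_i\in V$. By (4), $\|w\|\le2+\sum_{i\in G_j}\alpha_i=O(Q^6)$. Since $\dim V\le6$ and $j$ is not exposed, $|\langle w,a_j\rangle|\le\sqrt6\,\tau\|w\|=o(1)$. This proves (13).

All terms in (13) are positive. A marginal neuron in $G_j$ has $t_{ij}-\theta_i\ge\frac23t_{ij}$, so $t_{ij}^2\le2/\gamma$. A marginal neuron outside $G_j$ has $t_{ij}<3\varepsilon$. A tonic neuron has $|t_{ij}|<\tau$. $\square$

***Proof of Lemma 5.*** Put $r=|H_j|$. By (4), $r\ge1$. Since $F_j\ge r$, we may assume $r\le4$.

Let $a'$ be the unit vector in the direction of $\sum_{i\in H_j}\alpha_iu_i$, so that $\|a'-a_j\|=o(1)$. By Lemma 4,
$$\xi:=\sum_{i\in H_j}\langle u_i,a'\rangle^2=\sum_{i\in H_j}t_{ij}^2+o(1)\le q_j+o(1).\tag{14}$$
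If $r=1$, then $\xi=F_j=1$, and we are done.

Let $r\ge2$. The matrix $M=\sum_{i\in H_j}u_iu_i^T$ has trace $r$ and $\|M\|_F^2=F_j$. Its range contains $a'$ and has dimension at most $r$. Its compression to the orthogonal complement of $a'$ therefore has trace $r-\xi$ and rank at most $r-1$. Hence
$$F_j\ge\xi^2+\frac{(r-\xi)^2}{r-1}.$$
For $r=3$ or $4$, this is at least $9/2-3\xi$. For $r=2$ and $\xi\ge1/2$, it is at least $4-3\xi$. By (14), these cases are done.

It remains to treat $r=2$ and $\xi<1/2$. Label the two neurons $1$ and $2$, and put $t_i=\langle u_i,a'\rangle=t_{ij}+o(1)\ge-o(1)$. Since $a'$ is a positive combination of $u_1$ and $u_2$, there is a unit vector $e\perp a'$ with
$$u_1=t_1a'+\sqrt{1-t_1^2}\,e,\qquad u_2=t_2a'-\sqrt{1-t_2^2}\,e.$$
Then $1-\rho_{12}^2=\big(t_1\sqrt{1-t_2^2}+t_2\sqrt{1-t_1^2}\big)^2$, so
$$F_j=2+2\rho_{12}^2\ge4-2(t_{1j}+t_{2j})^2-o(1).\tag{15}$$
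If one of the two neurons is not selective, its overlap with $a_j$ is $o(1)$. Then $(t_{1j}+t_{2j})^2\le q_j+o(1)$ by (14), which suffices.

Suppose both are selective. Let $D=(B_1\cup B_2)\setminus\{j\}$ and $\Pi z=(\langle z,a_l\rangle)_{l\in D}$. By (10), $\|\Pi\|\le1+o(1)$ and $\|\Pi a'\|\le\lambda\sqrt{|D|}+o(1)=o(1)$. Taking positive parts coordinatewise, we get
$$P_1\le t_{1j}^2+\|(\Pi e)_+\|^2+o(1),\qquad P_2\le t_{2j}^2+\|(-\Pi e)_+\|^2+o(1).$$
The two squared norms add up to $\|\Pi e\|^2\le1+o(1)$. So $P_1+P_2\le1+\xi+o(1)\le3/2+o(1)$. By Cauchy–Schwarz,
$$q_j\ge\frac{t_{1j}^2}{P_1}+\frac{t_{2j}^2}{P_2}\ge\frac{(t_{1j}+t_{2j})^2}{P_1+P_2}\ge\tfrac23(t_{1j}+t_{2j})^2-o(1).$$
Combined with (15), this gives $F_j+3q_j\ge4-o(1)$. $\square$

### 7.4 SMALL NORMS AND UNLIMITED WIDTH

In this section, $y_{ij}$ and $\beta_j$ denote $y_i$ and $\beta$ for $S=\{j\}$.

***Proof of Theorem 2.*** Take $Q=k^{1/60}$. If $c^2\ge2\ln(k/Q)$, Theorem 1 applies. Passing to subsequences, we may assume the opposite inequality. Then $kh/\gamma^2\to\infty$ by Lemma 2.

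**Upper bound.** Use the construction of Lemma 3 with every item paired. Draw the $e_r$ uniformly in the orthogonal complement of the dictionary. By the spherical tail bound and Markov's inequality, we can arrange
$$\max_{r\ne r'}|\langle e_r,e_{r'}\rangle|\le k^{-1/3},\qquad\sum_{r\ne r'}\langle e_r,e_{r'}\rangle^2\le\frac{3n^2}k,\qquad\Big\|\sum_{r\text{ spare}}e_r\Big\|^2\le3n .$$
Now $y_i=y_i^\circ$ exactly, the on neurons have $y_i\le-k^{1/3}$, and (9) still holds.

The tail directions sum to a vector of squared norm $O(k)$, so $\|\beta_j\|^2=O(\gamma^2h^2k)+o(1)$. The pair that is on costs at most $4\gamma^2+2h$. Tail neurons have zero single-neuron cost, and their mutual interactions cost $O(\gamma^3h^2k)$. Interactions between on and tail neurons cost $O(\gamma^2h)$ on average over $j$. Since $\gamma^3h\to0$, every near-minimizer has
$$\mathcal E=o(kh).$$

**Neurons with large thresholds.** Fix $\alpha\in(0,1)$ and put $\varepsilon'=k^{-1/5}$. For each neuron, all but $4k^{2/5}$ items have $|t_{ij}|\le\varepsilon'/2$. If $|\theta_i|\ge\varepsilon'$, these items have $|y_{ij}|\ge k^{3/10}/2$, and so $\psi(y_{ij})+h\ge h/2$.

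Hence only $o(k)$ neurons have $|\theta_i|\ge\varepsilon'$. Each has overlap at least $\alpha$ with at most $\alpha^{-2}$ items, so together they account for $o(k)$ items.

**Neurons with small thresholds.** Since $\sigma^2\mathcal E\to0$, all but $o(k)$ items satisfy $\sigma\|\beta_j\|\le1/4$. Suppose such an item has $t_{ij}\ge\alpha$ for a neuron with $|\theta_i|<\varepsilon'$. Choose another such item $l$ with $|t_{il}|\le\varepsilon'/2$. Then
$$3\ge\big\langle(a_j-\sigma\beta_j)-(a_l-\sigma\beta_l),\,a_j-a_l\big\rangle=\gamma\sigma\sum_{i'}(t_{i'j}-t_{i'l})\big(m(y_{i'j})-m(y_{i'l})\big).$$
Every term on the right is nonnegative, because $m$ is decreasing. Neuron $i$ alone contributes at least $\gamma(\alpha-o(1))^2$, which tends to infinity. This is a contradiction.

Thus $\max_it_{ij}<\alpha$ for all but $o(k)$ items. Since $\alpha$ was arbitrary, $\Theta\to1$. $\square$

***Proof of Theorem 3.*** Put $\ell=2L/\sigma^2$, $\ell^*=2L^*/\sigma^2$, $\kappa=\gamma^2-2\gamma$ and $\kappa'=\kappa-2\gamma^2e^{-\gamma/2}$. By Lemma 1, a neuron that is strong for $j$ has $\psi(y_{ij})\ge\kappa'$. A bar will denote an average over items.

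For a set $N$ of neurons and the support $S=\{j\}$, define
$$M_j=\gamma\sum_{i\in N}m(y_{ij})u_i,\qquad J_j=\gamma\sum_{i\in N}p(y_{ij})u_iu_i^T,\qquad V_j=E\Big\|g-\gamma\sum_{i\in N}\zeta_iu_i\Big\|^2 .$$
Projecting onto linear functions of $g$ gives
$$V_j\ge\|I-J_j\|_F^2 .\tag{16}$$

**Step 1: inserting one neuron per item.** Suppose $|N|\le n-k$, $\sigma\|M_j\|\le1/20$ for all $j$, and $\bar V\le d+2\gamma^2$. We claim that
$$\ell^*\le\bar V+\kappa+2\gamma\,\overline{\|J_j\|}+e^{-\gamma}.\tag{17}$$

For each $j$, add a neuron whose direction $u$ is that of $a_j-\sigma M_j$. Choose its threshold so that $\sigma\gamma m(y)=\|a_j-\sigma M_j\|$ on item $j$. Send the thresholds of any unused neurons to $+\infty$.

For the new neuron, $\|u-a_j\|\le1/10$. Since $m(y)\ge-y$, its threshold is at least $0.9-1.05/\gamma\ge0.8$. Its overlap with any other item is at most $0.6$, so it has $y\ge1/(5\sigma)$ on that item.

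First ignore the output of each new neuron on the other items. Then $\beta_j=0$, and the new single-neuron term $\psi$ is at most $\kappa$. The new interaction terms are at most
$$2\gamma^2\sum_{i\in N}\langle u,u_i\rangle^2p(y_{ij})\le2\gamma\|J_j\|.$$
The ignored outputs, divided by $\sigma$, have $L^2$ norm at most $k\gamma e^{-1/(100\sigma^2)}\le k\gamma e^{-400\gamma^3d^2k}$. By the triangle inequality in $L^2$, restoring them adds less than $e^{-\gamma}$. This proves (17).

**Step 2: every item has a strong neuron.** Taking $N=\emptyset$ in (17) gives
$$\ell\le d+\kappa+\Delta+e^{-\gamma}\le d+2\gamma^2.\tag{18}$$
So the normalized loss on any one item is at most $3kd\gamma^2$, and $\|\beta_j\|\le c^3d\sqrt k$. Applying (16) to the whole network gives
$$\gamma\sum_ip(y_{ij})=\operatorname{tr}J_j\le d+\sqrt{dV_j}\le3\gamma d\sqrt k .$$

For $y>-c$ we have $m(y)\le2c\,p(y)$. Hence any set of neurons that are not strong for $j$ has
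$$\sigma\|M_j\|\le6\sigma c^3d\sqrt k\le1/20 .\tag{19}$$
It follows that $a_j$ is within $7\sigma c^3d\sqrt k<1$ of a positive combination of its strong neurons.

Let $r_j$ be the number of these neurons. Then $r_j\ge1$, and the item is resolved if $r_j=1$. The unresolved fraction is therefore at most $\bar r-1$.

**Step 3: the first bound.** Lemma 1 gives $\ell\ge d+\bar r\kappa'-nh$. With (18), this yields
$$(\bar r-1)\kappa'\le\Delta+nh+3\gamma^2e^{-\gamma/2},$$
which is the first bound.

**Step 4: the second bound.** We may assume $kh\le\gamma^2/4$, since otherwise the bound is trivial. Delete every neuron that is strong for some item. If fewer than $k$ were deleted, delete further neurons until there are $k$. At most $k\bar r$ neurons are deleted in all. Let $N$ be the set that remains.

Dropping $\|\beta_j\|^2$ and the interactions that involve deleted neurons from (2) gives
$$\ell\ge\bar V+\bar r(\kappa'-kh).\tag{20}$$
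With (18) and $\bar r\ge1$, this yields $\bar V\le d+\Delta+kh+1\le d+2\gamma^2$. By (16), $\overline{\|J_j\|}\le1+\sqrt{\bar V}$.

By (19), the bound (17) applies to $N$. Comparing it with (20) and using $\ell\le\ell^*+\Delta$, we obtain
$$(\bar r-1)(\kappa'-kh)\le\Delta+kh+1+2\gamma\big(1+\sqrt{\bar V}\big)\le C\gamma\sqrt{d+\Delta+kh}.$$
Since $\kappa'-kh\ge\gamma^2/2$, the second bound follows. $\square$
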